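\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Competitive Online Control of Battery Fleets Under\\ Cycle Aging and Convex State-of-Charge Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An operator of $d$ batteries must meet changing service requirements without knowing which cycles its actions will later form. This paper studies the problem when each requirement is an arbitrary nonnegative convex function of the joint state of charge, aging is counted by the exact rainflow method, and there are no power limits or conversion losses. For convex stress functions whose growth exponents lie in a compact subset of $(1,\infty)$, we prove that an online policy exists whose competitive ratio is polynomial in $d$ and independent of the horizon. The proof uses a minimax argument and does not give an efficient algorithm. For the stress function $u^\beta$ and a bounded state of charge, the best ratio, allowing an additive constant, has three regimes. It grows as a power of $d$ for $1<\beta<2$. It lies between the orders $\log^2 d$ and $\log^9 d$ for $\beta=2$. For $\beta>2$ an explicit policy achieves $(\beta/(\beta-2))^\beta$ for every fleet size, and this constant is optimal as $d\to\infty$.
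\end{abstract}

\section{Introduction}

Batteries are increasingly operated in fleets. An aggregator divides a regulation signal among units of different chemistry and age, holds energy in reserve for other services, and avoids charge levels that accelerate calendar aging. These requirements couple the units and change without notice. The main cost of meeting them is cycle aging, which depends on the whole state of charge (SoC) history of each unit.

Xu, Shi, Kirschen and Zhang~\cite{xu17} showed that this history dependence need not prevent online control. For one battery with constant mismatch penalties, their threshold policy stays within a constant of the offline optimum. Their argument relies on every full cycle having the same optimal depth. No such depth exists once several batteries face general, time-varying requirements. It is then unclear whether any online policy can stay within a bounded factor of the offline optimum.

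In this paper, we answer this question for arbitrary convex costs and constraints on the SoC vector, in a model without power limits or losses:
\begin{enumerate}
\item If the stress functions grow at least like $u^p$ and at most like $u^q$, where $1<p\le2\le q$, then a policy exists whose competitive ratio is polynomial in the number $d$ of batteries and independent of the horizon. For quadratic stress the ratio is polylogarithmic in $d$.
\item For a stress exponent $\beta>2$ and bounded SoC, an explicit policy has ratio $(\beta/(\beta-2))^\beta$ for every $d$, up to an additive constant.
\item That ratio is optimal as $d\to\infty$. For $1<\beta\le2$, no ratio independent of $d$ is possible.
\end{enumerate}
The first result is the main one. Its proof handles all cycle depths at once, using the fact that the uncertainty about a $d$-dimensional SoC matters at only about $d\log d$ depth scales at a time.

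Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:policy} presents the policies and their guarantees, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Background and Literature Review}\label{sec:lit}

The rainflow cost is convex when the stress function is convex~\cite{shi19}, so the offline problem is a convex program. The online guarantees in~\cite{xu17,shi19} concern one battery and one form of service cost. Heterogeneous fleets have been treated by reinforcement learning with a proxy for the rainflow cost~\cite{srinivasa26}, without a worst-case guarantee.

With linear stress, aging is a weighted $\ell_1$ path length and our problem is \emph{convex function chasing}. Friedman and Linial~\cite{fl93} conjectured that chasing has a finite competitive ratio in every dimension. This was proved in~\cite{blls19}. The ratio was then reduced to $O(d)$~\cite{aggt20,sellke20}, which is optimal in every norm~\cite{christianson26}. Ratios independent of $d$ are known when the service costs satisfy curvature or growth conditions~\cite{glsw19,he26}. Switching costs with finite memory have been treated for strongly convex service costs~\cite{shi20}.

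These results do not cover superlinear cycle aging, which has unbounded memory. The segment model of~\cite{xu18} turns a stress function with $m$ linear pieces into a path length in $m$ variables per battery. It therefore yields a ratio $O(md)$, which diverges as the approximation is refined. Our bounds hold for the stress function itself and need no curvature of the service costs. They also show that quadratic aging is exponentially easier than linear aging in its dependence on $d$.

Several of our tools are borrowed. The link between rainflow counting and play operators is from~\cite{bdk96}, and the variational formula in Lemma~\ref{lem:rf} is that of truncated variation~\cite{loch13}. Passing to a Bayesian problem by minimax and then bounding the information gained follows~\cite{rvr16,bdkp15}. Our sets of reweighted means are a variant of zonoid regions~\cite{km97}, and the separation of long and thin directions is used in~\cite{blls19}. The exponent $2$ is the classical threshold for the variation of martingales~\cite{lepingle76} and for pathwise trading~\cite{vovk11}.

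\section{Models for Batteries and Services}\label{sec:model}

\subsection{Battery Operations}
There are $d$ batteries, indexed by $k$, and control intervals $n=1,\dots,N$. A \emph{schedule} is a sequence $x=(x_0,\dots,x_N)$ in $\R^d$ with $x_0=0$. The entry $x_{n,k}$ is the SoC of battery $k$ relative to its initial value, and $x_{\cdot k}$ is the profile of that battery. For a scalar profile $z$ we write $\Delta z_n=z_n-z_{n-1}$ and $\TV(z)=\sum_n|\Delta z_n|$. For vectors, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is its unit ball.

\subsection{Cycle Counting via Rainflow}
We count cycles as in~\cite{xu17}. Reduce a profile to its local extrema, including its endpoints. Whenever four consecutive extrema satisfy $|s_2-s_3|\le\min(|s_1-s_2|,|s_3-s_4|)$, record a full cycle of depth $|s_2-s_3|$ and delete $s_2,s_3$. When no deletion is possible, each pair of adjacent points in the residue is a half cycle. For any function $\phi$, let
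\[
J_\phi(z)=\sum_{\text{full cycles}}\phi(u)+\frac12\sum_{\text{half cycles}}\phi(u),
\]
where $u$ is the depth of the cycle.

\subsection{Battery Degradation Cost}
Battery $k$ has a convex stress function $\Phi_k:[0,\infty)\to[0,\infty)$, in monetary units, that vanishes only at $0$. The aging cost of the fleet is $J(x)=\sum_kJ_{\Phi_k}(x_{\cdot k})$. We assume that for some $1<p\le2\le q<\infty$,
\begin{equation}\label{eq:growth}
t^p\,\Phi_k(u)\le\Phi_k(tu)\le t^q\,\Phi_k(u)\qquad\text{for all }t\ge1,\ u\ge0\text{ and }k .
\end{equation}
This allows power laws $\alpha_ku^{\beta_k}$ with arbitrary $\alpha_k>0$ and $\beta_k\in[p,q]$, and sums of such terms.

\subsection{Service Cost Model}
In interval $n$ the operator observes a \emph{request} $f_n:\R^d\to[0,\infty]$ and then chooses $x_n$. A request is any convex lower semicontinuous function that is finite somewhere. The service cost is $F(x)=\sum_nf_n(x_n)$.

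Infinite values encode constraints. For example, a lossless fleet follows a regulation signal exactly when a weighted sum of the $x_{n,k}$ equals the accumulated signal. SoC limits, reserve requirements on groups of units, convex calendar aging, and convex penalties on the accumulated tracking error also fit the model. Power ratings, conversion losses, and the per-interval mismatch penalty of~\cite{xu17} depend on $\Delta x_n$ and are not covered.

\subsection{Optimization Problem}
The objective is to minimize $F(x)+J(x)$. An \emph{online policy} chooses $x_n$ from $f_1,\dots,f_n$ alone, without knowing $N$. We compare it with an arbitrary schedule $X$, which may depend on all the requests.

\section{Proposed Online Control Policies}\label{sec:policy}

\subsection{Control Policy Formulation}

\emph{The multiscale policy.} This policy is defined for a scenario model, which is removed later. Suppose there are finitely many scenarios, each with a positive probability, a request sequence and a schedule $X$. Let $\E_n$ be the expectation given $f_1,\dots,f_n$, and put
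\[
\bar X_n=\E_nX_n,\qquad \C_n=\{\E_n[\xi X_n]:\ |\xi|\le1,\ \E_n\xi=0\},
\]
where $\xi$ ranges over real random variables. The set $\C_n$ is compact, convex and symmetric. For $0<\gamma\le1$, Jensen's inequality with weights $1+\gamma\xi$ gives
\begin{equation}\label{eq:jensen}
x_n\in\bar X_n+\gamma\C_n\quad\Longrightarrow\quad f_n(x_n)\le(1+\gamma)\E_nf_n(X_n).
\end{equation}
The policy aims to stay in this set while cycling little.

It has one \emph{level} for each $j\in\mathbb Z$, responsible for cycles that cost about $2^j$. Define
\begin{gather*}
a_{k,j}=\Phi_k^{-1}(2^j),\qquad A_j=\mathrm{diag}(a_{1,j},\dots,a_{d,j}),\qquad L=\log(3d/\gamma),\qquad\varepsilon=\frac{c_0\gamma}{dL},\\
K=1+\lceil\tfrac q2\log_2d\rceil,\qquad Q=\sqrt{K+1},\qquad B_j=60Q\,A_j\mathbb B,
\end{gather*}
where $c_0\le1/16$ is a small constant depending on $q$. Fix $j^+$ so that all values of $X$ lie in $B_{j^+}$. Each level stores a time $\tau$, initially $0$. Interval $n$ has two steps.
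\begin{enumerate}
\item \emph{Refresh.} Level $j$ resets its stored time to $n$ if some function $\psi(x)=(\ip\theta x-b)^+$ with $|A_j\theta|=1$ satisfies
\begin{equation}\label{eq:refresh}
|\E_n\psi(X_n)-\E_\tau\psi(X_\tau)|>\varepsilon\,\E_\tau\psi(X_\tau)+30Q .
\end{equation}
\item \emph{Respond.} Set $x^{j^+}=0$. For $j=j^+-1,j^+-2,\dots$, let $\tau$ be the time stored at level $j$, and find the least $s\ge0$ for which
\begin{equation}\label{eq:select}
(x^{j+1}+4B_{j+1})\cap(\bar X_\tau+s\,\C_\tau+2B_j)\neq\emptyset .
\end{equation}
Let $x^j$ be the point of this set nearest to $x^{j+1}$. Output $x_n=\lim_{j\to-\infty}x^j$.
\end{enumerate}

\emph{The hysteresis policy.} This policy needs no scenarios. It applies when $\Phi_k(u)=\alpha_ku^{\beta_k}$ with $\beta_k>2$. Battery $k$ uses the concave function and the measure
\[
g_k(\rho)=\Big(\frac{(\beta_k-2)\rho}{\alpha_k\beta_k^2}\Big)^{1/(\beta_k-1)},\qquad\mu_k(dw)=-g_k''(w)\,dw .
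\]
For each $w>0$ it stores a number $s_{k,w}$, initially $0$. Let $\mathrm{clip}_w$ be the projection onto $[-w/2,w/2]$. The response of the battery to a price increment $\delta$ is
\[
D_k(\delta)=\int_0^\infty\mathrm{clip}_w(s_{k,w}+\delta)\,\mu_k(dw),
\]
a continuous increasing bijection of $\R$. In interval $n$ the policy computes
\begin{equation}\label{eq:hyst}
x_n=\arg\min_y\Big\{f_n(y)+\sum_k\int_0^{y_k}D_k^{-1}(v)\,dv\Big\}.
\end{equation}
It then sets $\delta_{n,k}=D_k^{-1}(x_{n,k})$ and replaces each $s_{k,w}$ by $\mathrm{clip}_w(s_{k,w}+\delta_{n,k})$. Thus each battery submits one convex bid, and the operator solves a single-period dispatch.

\subsection{Optimality Gap to Offline Problem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:growth} and let $0<\gamma\le1$. There is a deterministic online policy, using no scenario model, such that for every $N$, every request sequence and every schedule $X$,
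\begin{equation}\label{eq:main}
F(x)+J(x)\le(1+\gamma)F(X)+\Lambda J(X),
\end{equation}
where
\[
\Lambda=C_{p,q}\;d^{(q-p)/2}\,(d/\gamma)^{2-p}\,\log^{6+3q/2}(3d/\gamma)
\]
and $C_{p,q}$ depends only on $p$ and $q$.
\end{theorem}

The mean $\bar X_n$ already has a small service cost, but it reacts to every piece of news and so makes too many shallow cycles. The levels suppress these reactions. Each level may use up $4\varepsilon$ of the allowance $\gamma$ in \eqref{eq:jensen}, and there are infinitely many levels. The total is nevertheless small, because a level uses a significant amount only when $B_j$ is comparable to one of the $d$ axes of $\C_n$. An information bound charges the refreshes to the cycles of $X$. This proves \eqref{eq:main} in expectation for every scenario model, and minimax then gives one policy for all request sequences. That last step is not constructive.

\begin{theorem}\label{thm:hyst}
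Let $\Phi_k(u)=\alpha_ku^{\beta_k}$ with $\beta_k>2$, and suppose every request is infinite outside $[-1,1]^d$. For every $N$, every such request sequence and every schedule $X$, the hysteresis policy satisfies
\[
F(x)+J(x)\le F(X)+\sum_k\Big(\frac{\beta_k}{\beta_k-2}\Big)^{\beta_k}J_{\Phi_k}(X_{\cdot k})+\sum_kb_k ,
\]
where $b_k$ depends only on $\alpha_k$ and $\beta_k$.
\end{theorem}

\section{Limits of Online Control}\label{sec:limits}

Let all batteries have stress $u^\beta$, and let all requests be infinite outside $[-1,1]^d$. Define $R_\beta(d)$ as the infimum of the numbers $\rho$ for which some online policy always costs at most $\rho\min_X\{F(X)+J(X)\}+b$. The constant $b$ may depend on $\beta$, $d$ and the policy, but not on $N$ or the requests.

\begin{theorem}\label{thm:phase}
There are constants $c,C>0$, depending only on $\beta$, such that for all $d\ge2$,
\begin{align*}
c\,d^{(2-\beta)/2}\le R_\beta(d)&\le C\,d^{3(2-\beta)/2}\log^9d&&\text{if }1<\beta<2,\\
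c\log^2d\le R_\beta(d)&\le C\log^9d&&\text{if }\beta=2 .
\end{align*}
If $\beta>2$, then
\[
\sup_dR_\beta(d)=\lim_{d\to\infty}R_\beta(d)=\Big(\frac\beta{\beta-2}\Big)^\beta .
\]
The lower bounds also hold for the expected cost of randomized policies.
\end{theorem}

The limit is $27$ for $\beta=3$ and $16$ for $\beta=4$, and it tends to $e^2$ as $\beta\to\infty$. The exponent $2.03$ used in~\cite{xu17} is just above the threshold, where the limit is about $5\times10^3$. For such cells, a small worst-case ratio for all fleet sizes requires forecasts or further assumptions on the requests.

\section{Conclusion}\label{sec:con}

Under the growth condition \eqref{eq:growth}, the unbounded memory of rainflow aging does not prevent competitive control against arbitrary convex SoC costs. For power-law stress, the exponent determines whether the ratio is polynomial, polylogarithmic or bounded in the fleet size. The exact powers of $d$ and $\log d$ in Theorem~\ref{thm:phase} remain open. So do an efficient policy for Theorem~\ref{thm:main} and the case in which linear and superlinear stress terms are mixed.

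\begin{thebibliography}{99}
\bibitem{xu17} B. Xu, Y. Shi, D. S. Kirschen, and B. Zhang, ``Optimal regulation response of batteries under cycle aging mechanisms,'' arXiv:1703.07824, 2017.
\bibitem{shi19} Y. Shi, B. Xu, Y. Tan, D. Kirschen, and B. Zhang, ``Optimal battery control under cycle aging mechanisms in pay for performance settings,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{srinivasa26} T. R. Srinivasa, V. Deulkar, J. Bhargava, M. Hajiesmaili, and P. Shenoy, ``Degradation-aware frequency regulation of a heterogeneous battery fleet via reinforcement learning,'' arXiv:2601.22865, 2026.
\bibitem{fl93} J. Friedman and N. Linial, ``On convex body chasing,'' \emph{Discrete Comput. Geom.}, 1993.
\bibitem{blls19} S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, ``Competitively chasing convex bodies,'' \emph{STOC}, 2019.
\bibitem{aggt20} C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, ``Chasing convex bodies with linear competitive ratio,'' \emph{SODA}, 2020.
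\bibitem{sellke20} M. Sellke, ``Chasing convex bodies optimally,'' \emph{SODA}, 2020.
\bibitem{christianson26} N. Christianson, ``A linear lower bound for convex body chasing in every norm,'' arXiv:2610.32670, 2026.
\bibitem{glsw19} G. Goel, Y. Lin, H. Sun, and A. Wierman, ``Beyond online balanced descent: An optimal algorithm for smoothed online optimization,'' \emph{NeurIPS}, 2019.
\bibitem{he26} L. He, S. Yang, W. Jiang, and L. Zhang, ``Optimal competitive ratios for chasing convex functions with quadratic growth,'' arXiv:2611.08078, 2026.
\bibitem{shi20} G. Shi, Y. Lin, S.-J. Chung, Y. Yue, and A. Wierman, ``Online optimization with memory and competitive control,'' \emph{NeurIPS}, 2020.
\bibitem{xu18} B. Xu, J. Zhao, T. Zheng, E. Litvinov, and D. S. Kirschen, ``Factoring the cycle aging cost of batteries participating in electricity markets,'' \emph{IEEE Trans. Power Syst.}, 2018.
\bibitem{bdk96} M. Brokate, K. Dre{\ss}ler, and P. Krej\v{c}\'i, ``Rainflow counting and energy dissipation for hysteresis models in elastoplasticity,'' \emph{Eur. J. Mech. A/Solids}, 1996.
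\bibitem{loch13} R. M. {\L}ochowski, ``On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions,'' \emph{Colloq. Math.}, 2013.
\bibitem{rvr16} D. Russo and B. Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{bdkp15} S. Bubeck, O. Dekel, T. Koren, and Y. Peres, ``Bandit convex optimization: $\sqrt T$ regret in one dimension,'' \emph{COLT}, 2015.
\bibitem{km97} G. Koshevoy and K. Mosler, ``Zonoid trimming for multivariate distributions,'' \emph{Ann. Statist.}, 1997.
\bibitem{lepingle76} D. L\'epingle, ``La variation d'ordre $p$ des semi-martingales,'' \emph{Z. Wahrsch. Verw. Gebiete}, 1976.
\bibitem{vovk11} V. Vovk, ``Rough paths in idealized financial markets,'' \emph{Lith. Math. J.}, 2011.
\end{thebibliography}

\appendix

\subsection{Model Reformulation}

For $w\ge0$ let $T_w=J_\phi$ with $\phi(u)=(u-w)^+$. If $\Phi$ is convex and $\Phi(0)=\Phi'(0)=0$, where $\Phi'$ is the right derivative, then
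\begin{equation}\label{eq:layer}
J_\Phi(z)=\int_0^\infty T_w(z)\,d\Phi'(w).
\end{equation}
The \emph{play} $y=P_wz$ starts at $y_0=z_0$, and $y_n$ is the point of $[z_n-w/2,z_n+w/2]$ nearest to $y_{n-1}$. The \emph{stop} $S_wz=z-P_wz$ obeys $(S_wz)_n=\mathrm{clip}_w((S_wz)_{n-1}+\Delta z_n)$. The following facts are essentially known~\cite{bdk96,loch13}.

\begin{lemma}\label{lem:rf}
For every profile $z$ and $w\ge0$:
\begin{enumerate}
\item[(a)] $2T_w(z)=\min\{\TV(y):|y_n-z_n|\le w/2\text{ for all }n\}$.
\item[(b)] $2T_w(z)\le\TV(P_wz)\le2T_w(z)+w/2$, and $\TV(P_wz)\le6T_{w/4}(z)$.
\item[(c)] If $c<w$, then $|P_cz-P_wz|\le(w-c)/2$. Whenever $P_wz$ moves, $P_cz$ moves at least as far in the same direction. Hence $\TV(P_cz-P_wz)=\TV(P_cz)-\TV(P_wz)$.
\item[(d)] If $z=\sum_jz^j$ with $z^j_0=0$, and $w_j\ge0$ satisfy $\sum_jw_j\le w/2$, then $T_w(z)\le\sum_j\sum_y(|y|-w_j)^+$. Here $y$ runs over the new values of $z^j$ at the times when it changes.
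\end{enumerate}
\end{lemma}

\noindent\emph{Proof for Lemma~\ref{lem:rf}:}
(a) Consider a deletion with $s_1\le s_3\le s_2\le s_4$ and depth $u=s_2-s_3$. The other orientation is symmetric. Every admissible $y$ has $y_1\le s_3+w/2$ and $y_4\ge s_2-w/2$.

If $u\le w$, the interval $[s_2-w/2,s_3+w/2]$ meets the segment between $y_1$ and $y_4$. The deletion then leaves the minimum unchanged. The case $u=0$ covers the removal of points that are not extrema. If $u>w$, then $y_4>y_1$, and the variation over the four points is at least $y_4-y_1+2(u-w)$. Equality holds for $y_2=s_2-w/2$ and $y_3=s_3+w/2$. So each deletion lowers the minimum by $2(u-w)^+$.

For a residue with depths $u_i$, clearly $\TV(y)\ge\sum_i(u_i-w)^+$. The depths first increase and then decrease, so those above $w$ form one block. On this block take $y=z-w/2$ at maxima and $y=z+w/2$ at minima. Outside it the half cycles are nested, so $y$ can stay constant. If the block is empty, a constant $y$ is admissible. In both cases the bound is attained.

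(b) Let $y=P_wz$ and let $y^*$ attain the minimum in (a). Projection onto an interval containing $y_n^*$ gives
\[
|\Delta y_n|+|y_n-y^*_n|=|y_{n-1}-y^*_n|\le|y_{n-1}-y^*_{n-1}|+|\Delta y^*_n| .
\]
Summing proves the first claim. If $y$ moves at all, the range of $z$ exceeds $w/2$, so $T_{w/4}(z)\ge w/8$. This proves the second.

(c) Clipping takes the median of three numbers, so $|S_wz-S_cz|\le(w-c)/2$ by induction. When $\Delta z_n>0$, the increment of $P_wz$ is $((S_wz)_{n-1}+\Delta z_n-w/2)^+$, which is therefore at most that of $P_cz$. The case $\Delta z_n<0$ is symmetric.

(d) Apply (a) to $\sum_j\mathrm{sign}(z^j)(|z^j|-w_j)^+$. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:main}}

In this subsection $\lesssim$ hides constants that depend only on $p$ and $q$. Condition \eqref{eq:growth} gives $\Phi_k'(0)=0$ and
\begin{equation}\label{eq:ratio}
2^{1/q}\le a_{k,j+1}/a_{k,j}\le2^{1/p}\le2,\qquad u\Phi_k'(u)\le q\Phi_k(u).
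\end{equation}
Fix a scenario model, and let $M_j$ be the number of refreshes of level $j$. The proof rests on three lemmas about the multiscale policy.

\begin{lemma}\label{lem:feas}
If $c_0$ is small enough, the policy is well defined, $x_0=0$, and $x_n\in\bar X_n+\gamma\C_n$ for all $n$.
\end{lemma}

\begin{lemma}\label{lem:aging}
In every scenario, $J(x)\lesssim d^{1-p/2}L^{3q/2-1}\sum_j2^jM_j$.
\end{lemma}

\begin{lemma}\label{lem:count}
$\sum_j2^j\,\E M_j\lesssim d^{q/2-1}\varepsilon^{p-2}L^6\,\E J(X)$.
\end{lemma}

These lemmas and \eqref{eq:jensen} show that \eqref{eq:main} holds in expectation. It remains to remove the scenario model.

A policy is a point of a product of copies of $\R^d$, one for each finite request sequence. A \emph{test} is a request sequence together with a schedule $X$ of finite cost. Its \emph{excess} is the left side of \eqref{eq:main} minus the right side, as a function of the policy. The excess depends on finitely many coordinates and is bounded below. It is convex and lower semicontinuous, by Lemma~\ref{lem:rf}(a) and \eqref{eq:layer}. It is coercive in those coordinates, because $J(x)\ge\Phi_k(|x_{n,k}|)/2$.

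Take finitely many tests, with excesses $e_1,\dots,e_m$. Any positive probabilities on them define a scenario model. Shorter tests are padded with zero requests and constant $X$, which leaves the cost of $X$ unchanged and cannot lower the online cost. So for every positive probability vector, some policy has nonpositive average excess.

Let $\mathcal U\subset\R^m$ be the set of vectors that dominate $(e_1,\dots,e_m)$ for some policy. It is nonempty, closed, convex, upward closed and bounded below. If $0\notin\mathcal U$, strict separation gives nonnegative weights whose inner product with $\mathcal U$ has a positive infimum. Since $\mathcal U$ is bounded below, the weights can be made strictly positive. This contradicts the previous paragraph. Hence one policy has nonpositive excess on all $m$ tests.

Finally, fix one test for each request sequence. Passing it confines the coordinate of that sequence to a compact ball about $0$. Given finitely many tests, add the fixed tests of all their prefixes, choose a policy that passes them all, and set its other coordinates to $0$. This policy lies in the product of the balls. That product is compact by Tychonoff's theorem, so some policy passes every test. \hfill$\square$

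\medskip
\noindent\emph{Proof for Lemma~\ref{lem:feas}:}
At $n=0$ every $x^j$ is $0$. Fix $n$, and write $\bar X=\bar X_n$ and $\C=\C_n$. By linear programming duality, $\C$ has support function $\theta\mapsto\min_b\E_n|\ip\theta{X_n}-b|$.

After the refresh step, \eqref{eq:refresh} fails for every $\psi$. Apply this to the positive and negative parts of $\ell(x)=\ip\theta x-b$. Between times $\tau$ and $n$, the expectations of $\ell$ and of $|\ell|$ each change by at most $\varepsilon\E_\tau|\ell(X_\tau)|+60Q|A_j\theta|$. Minimizing over $b$ gives
\begin{equation}\label{eq:sandwich}
\C\subset(1+\varepsilon)\C_\tau+B_j,\qquad(1-\varepsilon)\C_\tau\subset\C+B_j,\qquad\bar X-\bar X_\tau\in\varepsilon\C_\tau+B_j .
\end{equation}

Let $\eta_j$ be the least $\eta\ge0$ with $\C\cap20B_j\subset\eta\C+\frac12B_j$. We first show that
\begin{equation}\label{eq:budget}
\sum_j\min(4\varepsilon,\eta_j)\le\gamma/4 .
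\end{equation}
John's theorem, applied in the span of $\C$, gives a $d\times d$ matrix $T$ with $\C\subset T\mathbb B\subset\sqrt d\,\C$. Let $\sigma_{1,j}\ge\dots\ge\sigma_{d,j}$ be the singular values of $(60QA_j)^{-1}T$. Write $v\in\C\cap20B_j$ as $T(z'+z'')$ with $|z'+z''|\le1$, where $z'$ is the component along the right singular vectors with singular value above $1/2$. Then $Tz''\in\frac12B_j$. Also $|z'|\le20/\sigma$, where $\sigma$ is the least singular value above $1/2$. Thus $\eta_j\le20\sqrt d/\sigma$, and $\eta_j=0$ if there is no such value. Therefore
\[
\sum_j\min(4\varepsilon,\eta_j)\le\sum_{l=1}^d\ \sum_{j:\,\sigma_{l,j}>1/2}\min\big(4\varepsilon,\,20\sqrt d/\sigma_{l,j}\big).
\]
By \eqref{eq:ratio}, $\sigma_{l,j}\ge2^{1/q}\sigma_{l,j+1}$. Each inner sum thus has $O(q\log(d/\varepsilon))$ terms equal to $4\varepsilon$, followed by a geometric tail. The total is $O(qd\varepsilon\log(d/\varepsilon))$, which gives \eqref{eq:budget} for small $c_0$.

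Put $\vartheta_j=\sum_{j\le i<j^+}\min(4\varepsilon,\eta_i)\le1/4$. We prove by downward induction that
\begin{equation}\label{eq:inv}
x^j-\bar X\in\vartheta_j\C+4B_j .
\end{equation}
This holds for $j=j^+$. Suppose $x^{j+1}-\bar X=c+b$ with $c\in\vartheta_{j+1}\C$ and $b\in4B_{j+1}$. By \eqref{eq:sandwich}, the point $\bar X+c$ lies in the set \eqref{eq:select} for $s=\vartheta_{j+1}+2\varepsilon$. So $x^j$ exists, and \eqref{eq:sandwich} gives
\[
x^j-\bar X\in(\vartheta_{j+1}+3\varepsilon)\C_\tau+3B_j\subset(\vartheta_{j+1}+4\varepsilon)\C+\tfrac72B_j .
\]
Write $x^j-\bar X=c'+b'$ according to the last sum. Then $c'-c\in\C$, and
\[
c'-c=(x^j-x^{j+1})+b-b'\in20B_j .
\]
Hence $x^j-\bar X=c+(c'-c)+b'$ also lies in $(\vartheta_{j+1}+\eta_j)\C+4B_j$. This proves \eqref{eq:inv}. The $B_j$ shrink geometrically as $j\to-\infty$, so $x^j$ converges. By \eqref{eq:budget} the limit lies in $\bar X+\gamma\C$. \hfill$\square$

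\medskip
\noindent\emph{Proof for Lemma~\ref{lem:aging}:}
Let $z^j=(x^j-x^{j+1})/(480Q)$, viewed as a function of time. Then $z^j_0=0$, $|A_j^{-1}z^j|\le1$, and $J(x)\lesssim L^{q/2}J(\sum_jz^j)$. The vector $z^j$ changes only when some level $i\ge j$ refreshes. Its number of changes $M_j'$ therefore satisfies $\sum_j2^jM'_j\le2\sum_j2^jM_j$.

Let $K'=1+\lceil\frac p{p-1}\log_2d\rceil$. Fix $k$ and $w>0$, and let $j_0$ be the largest integer with $\sum_{i\le j_0}a_{k,i}\le w/4$. Apply Lemma~\ref{lem:rf}(d) with
\[
w_j=a_{k,j}\ \ (j\le j_0),\qquad w_j=\frac w{4K'}\ \ (j_0<j\le j_0+K'),\qquad w_j=0\ \ (j>j_0+K').
\]
A new value $y$ of $z^j$ contributes at most $|y_k|$. It contributes only if $w<4K'|y_k|$ or $w<4\sum_{i\le j-K'}a_{k,i}$. By \eqref{eq:layer} and \eqref{eq:ratio}, its contribution to the aging of battery $k$ is
\[
\lesssim(K')^{q-1}\Phi_k(|y_k|)+a_{k,j}\frac{2^{j-K'}}{a_{k,j-K'}}\le(K')^{q-1}2^j\Big(\frac{|y_k|}{a_{k,j}}\Big)^p+\frac{2^j}d .
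\]
By H\"older's inequality, the sum over $k$ is $\lesssim L^{q-1}d^{1-p/2}2^j$. Summing over all changes of all $z^j$ proves the lemma. \hfill$\square$

\medskip
\noindent\emph{Proof for Lemma~\ref{lem:count}:}
A refresh is caused either by movement of $X$ or by new information about $X$. We bound both in terms of the cycles of $X$.

\emph{Step 1: layers of $X$.} Define
\[
Y^i_{\cdot k}=P_{2a_{k,i}}X_{\cdot k},\qquad V_i=\E\sum_k\frac{\TV(Y^i_{\cdot k})}{a_{k,i}},\qquad U_h=\sum_{i=h-K}^h2^{-2(h-i)/q}V_i .
\]
By Lemma~\ref{lem:rf}(b), $\TV(Y^i_{\cdot k})\le6T_{a_{k,i}/2}(X_{\cdot k})$. The numbers $2^i/a_{k,i}$ grow with ratio at least $2^{1-1/p}$. Thus a cycle of depth $u$ in $X_{\cdot k}$ contributes at most $6u\sum_{i:\,a_{k,i}<2u}2^i/a_{k,i}\lesssim\Phi_k(u)$ to $\sum_i2^i\TV(Y^i_{\cdot k})/a_{k,i}$. Hence
\begin{equation}\label{eq:VU}
\sum_i2^iV_i\lesssim\E J(X),\qquad\sum_h2^hU_h\lesssim K\,d^{q/2-1}\,\E J(X).
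\end{equation}
The choice of $K$ also gives
\begin{equation}\label{eq:close}
|A_h^{-1}(X_n-Y_n^{h-K})|\le\sqrt d\,2^{-K/q}\le1 .
\end{equation}

Fix $h$. Let $c_{n,k}$ be the last integer visited, up to time $n$, by the linear interpolation of $Y^h_{\cdot k}/a_{k,h}$. Then $\E\sum_k\TV(c_{\cdot k})\le V_h$. Let $z_n\in\R^{d(K+1)}$ consist of the $K+1$ blocks
\[
A_h^{-1}(Y^i_n-Y_n^{i+1})\quad(h-K\le i<h),\qquad A_h^{-1}Y_n^h-c_n\quad(i=h).
\]
By Lemma~\ref{lem:rf}(c) and \eqref{eq:ratio}, the coordinate $l=(k,i)$ of $z$ is at most $b_l=a_{k,i}/a_{k,h}$ in absolute value. Moreover,
\begin{equation}\label{eq:bz}
\E\sum_lb_l\TV(z_{\cdot l})\lesssim U_h .
\end{equation}
Let $Z^h_n=(c_n,z_n+G)$, where $G$ is a standard Gaussian vector independent of the scenario. This noise is used only in the analysis.

\emph{Step 2: an information bound.} Fix a level $j$ with refresh times $\tau_1<\dots<\tau_M$, and put $\tau_0=0$. These are stopping times. Let $I_{m,h}$ be the relative entropy of the conditional law of $Z^h_{\tau_{m-1}}$ at time $\tau_m$ with respect to its conditional law at time $\tau_{m-1}$. We claim that for $0<\delta\le1$,
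\begin{equation}\label{eq:info}
\E\sum_{m\le M}I_{m,h}\lesssim U_h+\log(3d/\delta)\,V_h+\delta\,\E M .
\end{equation}

For a law of $(c,z+G)$, let $\varphi$ be its density with respect to counting measure times Gaussian measure, and let $H=\int\varphi\log\varphi$. We follow $H$ along the conditional law of the most recently stored $Z^h_{\tau_m}$. Initially $H=0$. By convexity, the final value has expectation at most $\frac12\E|z_{\tau_M}|^2\le\frac12\E\sum_lb_l\TV(z_{\cdot l})$. In between, $H$ changes in three ways.
\begin{itemize}
\item Conditioning on the requests up to the next refresh, or up to $N$ if there is none, raises the expectation of $H$ by the expected relative entropy of the new law with respect to the old one.
\item At a refresh, $z$ is replaced by its current value $z'$. We have
\[
\varphi(c_*,y)=\E\big[\mathbf 1\{c=c_*\}\,e^{\ip yz-|z|^2/2}\big],
\]
so $|\partial\log\varphi/\partial y_l|\le b_l$. By Gibbs' inequality the new value of $H$ is at least $\E\log\varphi(c,z'+G)\ge H-\E\sum_lb_l|z_l'-z_l|$.
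\item Then $c$ is replaced by its current value $c'$. Let $\varpi(u)$ be the probability on $\mathbb Z^d$ proportional to $(\delta/3d)^{\|u\|_1}$. Its normalizing sum is at most $e^\delta$. Apply Gibbs' inequality to the convolution of $\varphi$ with $\varpi$ in the first variable, which is at least $\varphi(c,y)\varpi(c'-c)$ at $(c',y)$. It shows that $H$ drops by at most $\log(3d/\delta)\,\E\|c'-c\|_1+\delta$.
\end{itemize}
Expectations in the last two items are conditional on the requests up to the refresh. Summing the changes and using \eqref{eq:bz} proves \eqref{eq:info}.

\emph{Step 3: refreshes caused by movement.} Take $h=j$ in Step~1. For $\tau=\tau_{m-1}$ and $\tau'=\tau_m$, let
\[
D_m=\E_{\tau'}\big[\,|z_{\tau'}-z_\tau|^2+\|c_{\tau'}-c_\tau\|_1\big].
\]
A squared increment of coordinate $l$ is at most $2b_l$ times its absolute value. So \eqref{eq:bz} gives $\E\sum_{m\le M}D_m\lesssim U_j$, and the expected number of refreshes with $D_m>1$ is $\lesssim U_j$.

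The vector $A_j^{-1}Y^{j-K}$ is $c$ plus the sum of the blocks of $z$. If $D_m\le1$, then \eqref{eq:close} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:still}
\E_{\tau'}|A_j^{-1}(X_{\tau'}-X_\tau)|\le2+Q+1\le5Q .
\end{equation}

\emph{Step 4: refreshes caused by information.} Consider a realized refresh with $D_m\le1$, and fix $(\theta,b)$ satisfying \eqref{eq:refresh}. Let $\pi$ and $\pi'$ denote expectation under the two realized conditional laws at $\tau$ and $\tau'$. Put
\[
u=\ip\theta{X_\tau}-b,\qquad\nu=\max(\pi u^+,\pi'u^+),\qquad\chi=|\pi'u^+-\pi u^+| .
\]
By \eqref{eq:refresh} and \eqref{eq:still}, $\chi>\varepsilon\pi u^++25Q$. Since $\nu\le\pi u^++\chi$,
\begin{equation}\label{eq:big}
\chi-10Q\ge\chi/2\ge(\varepsilon\nu+Q)/6 .
\end{equation}

We split $u^+$ into one term for each level above $j$. For $s\ge0$ let
\[
r_s=2^{s/p},\qquad u_s=\ip\theta{Y_\tau^{j+s-K}}-b,\qquad t_s=r_s\big(1+2Q\sqrt{1+s}\big).
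\]
Then $|A_{j+s}\theta|\le r_s$, and $|u_s-u|\le r_s$ by \eqref{eq:close}. Summing the blocks of $Z^{j+s}_\tau$, with and without the lowest block, yields $u_s$ and $u_{s+1}$ up to Gaussian noises of variance at most $Q^2r_s^2$. Adding independent noise, we obtain from $Z_\tau^{j+s}$ the variable
\[
\psi_s=(u_s+g_s-t_s)^+-(u_{s+1}+g_{s+1}-t_{s+1})^+ ,
\]
where each $g_i\sim\mathcal N(0,Q^2r_i^2)$ is independent of the scenario.

Let $e_s=(|g_s|-2Qr_s\sqrt{1+s})^+$. The Gaussian tail bound gives $\E e_s^2\lesssim Q^2(4/e^2)^s$. Also
\[
(u^+-2t_s)^+-e_s\le(u_s+g_s-t_s)^+\le u^++e_s .
\]
Hence $|\psi_s|\le\min(u^+,2t_{s+1})+e_s+e_{s+1}$, and
\begin{equation}\label{eq:second}
\pi\psi_s^2+\pi'\psi_s^2\lesssim t_s\min(t_s,\nu+Q).
\end{equation}

The expectations of the $\psi_s$ telescope. The expectation of $(u_s+g_s-t_s)^+$ tends to $0$, because $u$ is bounded and $\E e_s\to0$. For $s=0$ it is within $1+Q+t_0\le5Q$ of the expectation of $u^+$. Thus $\chi-10Q\le\sum_s|\pi'\psi_s-\pi\psi_s|$.

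For two densities, $\int(\sqrt{\varphi'}-\sqrt\varphi)^2$ is at most their relative entropy. The Cauchy--Schwarz inequality therefore gives
\[
|\pi'\psi_s-\pi\psi_s|^2\le2I_{m,j+s}\,(\pi\psi_s^2+\pi'\psi_s^2).
\]
Furthermore,
\[
\frac{t_s\min(t_s,\nu+Q)}{(\varepsilon\nu+Q)^2}\le t_s\min\Big(\frac{t_s}{Q^2},\frac1{\varepsilon Q}\Big)\lesssim(1+s)\,r_s\min(r_s,1/\varepsilon).
\]
Combine these bounds with \eqref{eq:big} and \eqref{eq:second}, and apply Cauchy--Schwarz using $\sum_s(1+s)^{-2}<\infty$. We obtain
\begin{equation}\label{eq:pay}
1\lesssim\sum_{s\ge0}\omega_sI_{m,j+s},\qquad\text{where }\omega_s=(1+s)^3r_s\min(r_s,1/\varepsilon).
\end{equation}

\emph{Step 5: summation.} Sum \eqref{eq:pay} over the refreshes with $D_m\le1$, add the count from Step~3, and use \eqref{eq:info} at $h=j+s$ with $\delta=c_18^{-s}$. Since $\omega_s\le(1+s)^34^s$, a small constant $c_1$ makes the terms containing $\E M$ total at most $\frac12\E M$. As $M\le N$, they can be moved to the left side. This gives
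\[
\E M_j\lesssim\sum_{s\ge0}\omega_s\big(U_{j+s}+K(1+s)V_{j+s}\big).
\]
Multiply by $2^j$, sum over $j$ and apply \eqref{eq:VU}:
\[
\sum_j2^j\E M_j\lesssim K\,d^{q/2-1}\,\E J(X)\sum_{s\ge0}(1+s)\,2^{-s}\omega_s .
\]
For $s\le p\log_2(1/\varepsilon)$, each term of the last sum is $\lesssim L^4\varepsilon^{p-2}$. Beyond that point, $2^{-s}r_s/\varepsilon$ decays with ratio $2^{1/p-1}<1$. The sum is therefore $\lesssim L^5\varepsilon^{p-2}$. Since $K\lesssim L$, the lemma follows. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:hyst}}

We may assume $F(X)<\infty$, so both schedules lie in $[-1,1]^d$. Optimality in \eqref{eq:hyst} gives $-\delta_n\in\partial f_n(x_n)$. Hence
\begin{equation}\label{eq:subgrad}
F(x)-F(X)\le\sum_n\ip{\delta_n}{X_n-x_n}.
\end{equation}
The right side separates over the batteries, so we fix one and drop the index $k$. Let $\lambda_n=\sum_{m\le n}\delta_m$, $\kappa=(\beta/(\beta-2))^\beta$ and $\Psi=\kappa\Phi$, and let $\Psi^*$ be the convex conjugate of $\Psi$. Terms $O(1)$ depend only on $\alpha$ and $\beta$.

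By construction $x=\int S_w\lambda\,\mu(dw)$ and $g(\rho)=\int\min(\rho,w)\,\mu(dw)$. When $|\lambda_n|=\rho/2$ is a running maximum of $|\lambda|$, every stop has the sign of $\lambda_n$ and size $\min(\rho,w)/2$. Then $|x_n|=g(\rho)/2\le1$. So $|\lambda|\le\bar\rho/2$ at all times, where $\bar\rho=g^{-1}(2)$, and $P_{\bar\rho}\lambda=0$.

\emph{The online term.} We have $\sum_n(S_w\lambda)_n\Delta(S_w\lambda)_n\ge0$. Whenever the play moves, the stop has size $w/2$ and the sign of the move. Thus $\sum_n(S_w\lambda)_n\delta_n\ge\frac w2\TV(P_w\lambda)\ge wT_w(\lambda)$. Integrating over $w$,
\begin{equation}\label{eq:h1}
\sum_nx_n\delta_n\ge J_\Gamma(\lambda),\qquad\Gamma(\rho)=\int w(\rho-w)^+\mu(dw)=\frac{\beta-2}\beta\,\rho\,g(\rho).
\end{equation}

\emph{The aging term.} For $c>0$, write
\[
x=\int S_{\min(w,c)}\lambda\,\mu(dw)+\int_{w>c}(P_c\lambda-P_w\lambda)\,\mu(dw).
\]
The first integral is at most $g(c)/2$ in absolute value. Lemma~\ref{lem:rf}(a)--(c) and $cg'(c)\le g(c)$ give
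\[
T_{g(c)}(x)\le\int_{w>c}\big(T_c(\lambda)-T_w(\lambda)+c/4\big)\mu(dw)\le J_{(g-g(c))^+}(\lambda)+g(c)/4 .
\]
Since $T_v(x)=0$ for $v\ge2$, integrating over $v=g(c)\in(0,2)$ as in \eqref{eq:layer} yields
\begin{equation}\label{eq:h2}
J_\Phi(x)\le J_{\Phi\circ g}(\lambda)+O(1).
\end{equation}

\emph{The offline term.} Take a uniform grid $0=\rho_0<\dots<\rho_m=\bar\rho$ with mesh $\eta$. Put $v_i=(\Psi')^{-1}(\rho_i)$ and $z^i=P_{\rho_{i-1}}\lambda-P_{\rho_i}\lambda$. Then $\lambda=\sum_iz^i$ and $|z^i|\le\eta/2$. Split $X=S_{v_i}X+P_{v_i}X$ and sum the second part by parts:
\[
\sum_nX_n\Delta z^i_n\le\frac{v_i}2\TV(z^i)+\eta\,T_{v_i}(X)+O(\eta).
\]
By Lemma~\ref{lem:rf}(b),(c),
\[
\sum_i\frac{v_i}2\TV(z^i)\le\sum_i(v_i-v_{i-1})T_{\rho_{i-1}}(\lambda)+O(1).
\]
Let $\eta\to0$, and use $(\Psi^*)'=(\Psi')^{-1}$ and $\int_0^\infty(u-(\Psi')^{-1}(\rho))^+d\rho=\Psi(u)$. This gives
\begin{equation}\label{eq:h3}
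\sum_nX_n\delta_n\le J_{\Psi^*}(\lambda)+J_\Psi(X)+O(1).
\end{equation}

Direct substitution shows that $\Gamma=\beta\,\Phi\circ g$ and $\Psi^*=(\beta-1)\,\Phi\circ g$. The terms in $\lambda$ therefore cancel when \eqref{eq:h1}--\eqref{eq:h3} are combined:
\[
\sum_n(X_n-x_n)\delta_n+J_\Phi(x)\le\kappa J_\Phi(X)+O(1).
\]
Summing over the batteries and using \eqref{eq:subgrad} completes the proof. \hfill$\square$

\subsection{Proof for Theorem~\ref{thm:phase}}

The upper bounds follow from Theorem~\ref{thm:main} with $p=\beta$, $q=2$, $\gamma=1$, and from Theorem~\ref{thm:hyst}. For the lower bounds we use random requests and let $N\to\infty$, which removes the additive constant. By homogeneity, the requests may be confined to any fixed cube centered at $0$. Since $R_\beta(d)\ge1$, it suffices to treat large $d$.

\emph{The case $1<\beta<2$.} We adapt the sign construction of~\cite{fl93}. At the cost of a constant factor, assume that $d$ is a power of two. Let $h_1,\dots,h_d\in\{\pm1\}^d$ be orthogonal. Each round draws fresh independent signs $\xi_1,\dots,\xi_d$. Its $n$th request requires $x\in[-\sqrt d,\sqrt d]^d$ and $\ip{h_i}x=\xi_i\sqrt d$ for $i\le n$.

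The offline schedule stays at $d^{-1/2}\sum_i\xi_ih_i$ during the round. This point has squared norm $d$. By Lemma~\ref{lem:rf}(d) and \eqref{eq:layer}, the cost is at most $2d$ per round.

Online, $x_{n-1}$ is independent of $\xi_n$, so $\E\|\Delta x_n\|_1\ge\E\ip{\xi_nh_n}{\Delta x_n}=\sqrt d$. Lemma~\ref{lem:rf}(a) gives $J(x)\ge\frac12\sum_{n,k}|\Delta x_{n,k}|^\beta$. By Jensen's inequality, the expected cost is at least $\frac12d^{2-\beta/2}$ per round. This proves the bound.

\emph{A price process for $\beta\ge2$.} Let $W$ be a simple random walk started at $0$. Fix an even integer $H$, and let $w$ and $c$ range over $2,4,\dots,H$. For weights $\omega_w\ge0$, put $\lambda=\sum_w\omega_wP_wW$. The \emph{gain} of a scalar profile $x$ is $\sum_nx_n\Delta\lambda_n$. All rates below are expectations per step as $N\to\infty$.

The stop $S_wW$ is a reflected walk on $w+1$ points with uniform stationary law. So $P_wW$ moves at rate $1/(w+1)$. After a move in one direction, the expected time until a move in the other is $(w+1)(w+2)$.

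Consider a bounded online profile $x$. Put $q_w=\sum_{w'\le w}(w'+2)\omega_{w'}$, $v_w=(\Phi')^{-1}(q_w)$ and $y=P_{v_w}x$. Then
\[
\sum_nx_n\Delta(P_wW)_n\le\frac{v_w}2\TV(P_wW)+\sum_ny_n\Delta W_n-\sum_ny_n\Delta(S_wW)_n .
\]
The middle sum has expectation $\E\sum_n\Delta y_n\Delta W_n\le\E\,\TV(y)$. The last term is at most $\frac w2(\TV(y)+|y_N|)$. Together they contribute at most $(w+2)\E T_{v_w}(x)+O(1)$. Moreover,
\[
\sum_w(w+2)\omega_w(u-v_w)^+\le\int_0^\infty\big(u-(\Phi')^{-1}(\rho)\big)^+d\rho=\Phi(u).
\]
So the rate of gain minus aging is at most
\[
\mathcal O=\sum_w\frac{\omega_wv_w}{2(w+1)} .
\]

Offline, for $n\ge1$ let $b^c_n=\pm\frac12$ according to the direction of the first move of $P_cW$ at or after time $n$. After the last move, keep $b^c$ constant. For $w\ge c$, Lemma~\ref{lem:rf}(c) gives $\sum_nb_n^c\Delta(P_wW)_n=\frac12\TV(P_wW)$. For $w<c$, write $P_wW=P_cW+(S_cW-S_wW)$. Between consecutive sign changes of $b^c$, the bracket moves by $c-w$ in the direction of $b^c$.

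Choose $0=G_0\le G_2\le\dots\le G_H$, and let $X_n=\sum_c(G_c-G_{c-2})b^c_n$ for $n\ge1$. The rate of gain of $X$ is
\[
\mathcal G=\sum_{c,w}(G_c-G_{c-2})\,\omega_w\Big[\frac1{2(\max(c,w)+1)}+\frac{(c-w)^+}{2(c+1)(c+2)}\Big].
\]
The profile $\sum_c[(G_c-v)^+-(G_{c-2}-v)^+]\,b^c$ is within $v/2$ of $X$. By Lemma~\ref{lem:rf}(a) and \eqref{eq:layer}, the aging rate of $X$ is at most
\[
\mathcal A=\sum_c\frac{G_c^\beta-G_{c-2}^\beta}{2(c+1)(c+2)} .
\]

\emph{From prices to requests.} Give each battery an independent copy of $(\lambda,X)$, and let $m_n=\E[X_n\Delta\lambda_n]$ for one copy. On the cube $[-G_H,G_H]^d$, use the requests
\[
f_n(x)=\Big(\sum_k(m_n-x_k\,\Delta\lambda_{n,k})\Big)^+ .
\]
Dropping the positive part shows that every online policy pays at rate at least $d(\mathcal G-\mathcal O)$. At $X_n$ the summands are independent and centered, so $\E f_n(X_n)\le\sqrt d\,G_H\sum_w\omega_w$. Therefore
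\begin{equation}\label{eq:lb}
R_\beta(d)\ge\frac{\mathcal G-\mathcal O}{\mathcal A+d^{-1/2}G_H\sum_w\omega_w}.
\end{equation}

\emph{The case $\beta=2$.} Take $\omega_w=1/w$ and $G_c=tc$. Then $\mathcal O=O(\log H)$, $\mathcal A=O(t^2\log H)$ and $\mathcal G=\Omega(t\log^2H)$. Choose $t=C_1/\log H$ with a large constant $C_1$, and $H$ of order $d^{1/4}$. The numerator in \eqref{eq:lb} is $\Omega(\log H)$ and the denominator is $O(1/\log H)$. Hence $R_2(d)=\Omega(\log^2d)$.

\emph{The case $\beta>2$.} Let $s=1-2/\beta$, and take $\omega_w=2s(1+s)w^{s-1}$ and $G_c=tc^{2/\beta}=tc^{1-s}$. Then $q_w\sim sw^{1+s}$ and $v_w\sim(s/\beta)^{1/(\beta-1)}w^{1-s}$. As $H\to\infty$,
\[
\mathcal O\sim(\beta-1)(s/\beta)^{\beta/(\beta-1)}\log H,\qquad\mathcal A\sim t^\beta\log H .
\]
When $c$ and $H/c$ are both large, the sum over $w$ in $\mathcal G$ is asymptotic to
\[
\Big(\frac{1+s}2+\frac{s(1+s)}{2(1-s)}+\frac12\Big)c^{s-1}=\frac{c^{s-1}}{1-s},
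\]
and it is $O(c^{s-1})$ for all $c$. Since $G_c-G_{c-2}\sim2t(1-s)c^{-s}$, we get $\mathcal G\sim t\log H$.

Let $d\to\infty$ and then $H\to\infty$ in \eqref{eq:lb}, with $t=\beta(s/\beta)^{\beta/(\beta-1)}$. This yields
\[
\liminf_{d\to\infty}R_\beta(d)\ge\frac{t/\beta}{t^\beta}=s^{-\beta}=\Big(\frac\beta{\beta-2}\Big)^\beta ,
\]
which matches Theorem~\ref{thm:hyst}. \hfill$\square$

\end{document}
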